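\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remarks}{Remarks}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Controllability of the Kawahara operator]{Exact controllability of the Kawahara operator on the half-line: the optimal growth of trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

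\begin{abstract}
The linear Kawahara equation on the half-line is known to be exactly controllable when nothing is required of the trajectories at infinity. We determine how fast they must be allowed to grow. Let $h$ be positive and nondecreasing. For any time and any $s\in\R$, exact controllability in $H^s(0,+\infty)$ holds with trajectories of size $e^{xh(x)}$ if and only if $\int_0^\infty h(x)^{-4}dx<\infty$. The same condition characterizes a weighted observability inequality and an approximation theorem. By a Carleman estimate on the half-line, it remains sufficient for $L^2$ data when terms $au_x+bu$ are added, with $a$ real and $a,a_x,b$ bounded. In contrast, the nonlinear Kawahara equation on the half-line is not exactly controllable by real-valued locally square integrable solutions, even for small smooth data.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Problem set}
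This paper concerns the control of the Kawahara equation \cite{Kawahara}
\begin{equation}\label{nonlin}
u_t+u_x+u_{xxx}-u_{xxxxx}+uu_x=0,
\end{equation}
a fifth-order model for long dispersive waves, and of its linear part
\begin{equation}\label{lin}
u_t+u_x+u_{xxx}-u_{xxxxx}=0,
\end{equation}
in $Q_T=(0,T)\times(0,+\infty)$. Given two states $u_0$ and $u_T$, one looks for a solution with
\begin{equation}\label{ends}
u(0,\cdot)=u_0,\qquad u(T,\cdot)=u_T.
\end{equation}
As in \cite{CSG,Rosier}, no boundary condition is prescribed at $x=0$.

Capistrano-Filho, de Sousa and Gallego \cite[Theorem 1.3]{CSG} solved \eqref{lin}--\eqref{ends} for data in $H^s(0,+\infty)$ with $s\in(-\frac74,\frac52)\setminus\{\frac12,\frac32\}$. Their trajectory is continuous in $H^s$ near $t=0$ and $t=T$. At the other times it is only known to be locally square integrable, with no bound as $x\to+\infty$. This leaves two questions.

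\medskip
\noindent\textbf{Problem $\mathcal A$:} \textit{Which restrictions on the growth of $u$ at infinity are compatible with the exact controllability of \eqref{lin}?}

\medskip
\noindent\textbf{Problem $\mathcal B$:} \textit{If arbitrary growth is allowed, is \eqref{nonlin} exactly controllable as well?}

\medskip
We answer the first with a necessary and sufficient condition, and the second in the negative.

\subsection{Historical background}
For the linear Korteweg--de Vries (KdV) equation on the half-line, Rosier \cite{Rosier} proved that exact controllability fails for solutions in $L^\infty(0,T;L^2(0,+\infty))$ and holds for solutions in $L^2_{loc}$. His method combines a Carleman estimate on bounded intervals with an approximation theorem. It was adapted to the KdV--Burgers equation in \cite{Gallego} and to \eqref{lin} in \cite{CSG}, and it gives no growth bound. A second proof for KdV \cite{Rosier2} uses a fundamental solution supported in a strip, an idea that goes back to Jones \cite{Jones} and Littman \cite{Littman}.

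Other results on unbounded domains change the goal: \cite{CSG2} replaces the final condition by an integral one, and \cite{CG} treats the KdV equation with targets in an admissible class. On a bounded interval, explicit trajectories are obtained by the flatness approach in \cite{MRRR} for KdV and in \cite{CS} for \eqref{lin}. Solutions supported in a slab, and their use in qualitative Runge approximation, are studied in \cite{CK,Kalmes}.

Growth conditions have a long history in the question of uniqueness. T\"acklind \cite{Tacklind} proved that solutions of the heat equation of size $e^{|x|h(|x|)}$ are determined by their initial values exactly when $\int^\infty h^{-1}=\infty$. Uniqueness classes for equations of higher order were found by Gelfand and Shilov, Zolotarev, Chaus and Zhitomirskii; see for instance \cite{GS,Zhit}. Nonuniqueness provides one nonzero solution starting from rest. Exact controllability asks for much more, namely that such solutions reach every state.

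\subsection{Main results}
The linear arguments work in any order. Let $\omega$ be a real polynomial of degree $m\ge2$ with leading coefficient $c_m$, and put
\[
D=-i\partial_x,\qquad A=i\omega(D),\qquad P=\partial_t-A.
\]
The Kawahara operator corresponds to $\omega(\xi)=\xi^5+\xi^3-\xi$, and the KdV operator to $\omega(\xi)=\xi^3-\xi$. Throughout, $T>0$ is arbitrary and $h:[0,+\infty)\to(0,+\infty)$ is nondecreasing. The threshold is the condition
\begin{equation}\label{H}
\int_0^{\infty}\frac{dx}{h(x)^{m-1}}<\infty .
\end{equation}
We call $u$ a \emph{trajectory of growth $h$} if $Pu=0$ in $\mathcal D'(Q_T)$ and, for some $\sigma\in\R$ and $C>0$,
\begin{equation}\label{growth}
u\in L^1(0,T;H^\sigma_{loc}(0,+\infty)),\qquad
\int_0^T\|u(t)\|_{H^\sigma(1,R)}\,dt\le Ce^{Rh(R)}\quad(R\ge2).
\end{equation}
By the equation, such a $u$ is continuous on $[0,T]$ with values in $H^{\sigma-m}_{loc}$, so \eqref{ends} makes sense.

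The first result is an observability inequality, which we derive from a Carleman estimate on an unbounded interval. It allows rough lower-order terms. Let $a,a_x,b\in L^\infty(Q_T)$, with $a$ real, and set
\[
\cL u=Pu+au_x+bu,\qquad \cL^*q=-Pq-(aq)_x+\bar bq .
\]

\begin{theorem}\label{main1}
If \eqref{H} holds, there is $C>0$ such that
\begin{equation}\label{obs}
\sup_{0\le t\le T}\|q(t)\|_{L^2(0,+\infty)}\le C\,\|e^{xh(x)}\cL^*q\|_{L^2(Q_T)}
\end{equation}
for all $q\in C_c^\infty([0,T]\times(0,+\infty))$. Moreover, for all $u_0,u_T\in L^2(0,+\infty)$ there is a weak solution of $\cL u=0$ in $Q_T$ that satisfies \eqref{ends} and
\[
\|e^{-xh(x)}u\|_{L^2(Q_T)}\le C(\|u_0\|_{L^2}+\|u_T\|_{L^2}).
\]
If \eqref{H} fails and $a=b=0$, both assertions are false.
\end{theorem}

The second result approximates local solutions by global ones of optimal growth.

\begin{theorem}\label{main2}
Let $I=(-L,L)$. Let $E$ be either $L^2(\R\times I)$ or the space $C_b(\R;H^s(I))$, $s\in\R$, with the supremum norm. Let $u\in E$ solve $Pu=0$ in $\R\times I$ and vanish for $t\notin[t_1,t_2]$. If \eqref{H} holds, then for each $\epsilon>0$ there is $v\in C^\infty(\R^2)$ with $\|u-v\|_E<\epsilon$ and
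\begin{equation}\label{global}
Pv=0\ \text{in }\R^2,\qquad \supp v\subset[t_1,t_2+\epsilon]\times\R,\qquad \sup_{\R^2}e^{-|x|h(|x|)}|v|<\infty .
\end{equation}
If \eqref{H} fails, the only smooth function satisfying \eqref{global} is $v=0$.
\end{theorem}

Our principal result solves Problem $\mathcal A$.

\begin{theorem}\label{main3}
Let $s\in\R$. Every pair $u_0,u_T\in H^s(0,+\infty)$ can be joined in time $T$ by a trajectory of growth $h$ if and only if \eqref{H} holds. More precisely:
\begin{itemize}
\item[(a)] Assume \eqref{H}. Let $\Omega=(0,+\infty)$ or $\Omega=\R$, and let $0<\epsilon<T/2$. For $u_0,u_T\in H^s(\Omega)$ there is a solution $u=u^\flat+u^\sharp$ of $Pu=0$ in $(0,T)\times\Omega$, depending linearly on the data and satisfying \eqref{ends}, with
\[
u^\flat\in C([0,T];H^s(\Omega)),\qquad u^\sharp\in C^\infty([0,T]\times\overline\Omega),
\]
and $u^\sharp=0$ for $t\notin(\epsilon,T-\epsilon)$. With $N=\|u_0\|_{H^s}+\|u_T\|_{H^s}$ and constants independent of the data,
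\begin{equation}\label{bounds}
\|u^\flat(t)\|_{H^s}\le CN,\qquad
|\partial_t^k\partial_x^lu^\sharp(t,x)|\le C_{k,l}\,N e^{|x|h(|x|)}\quad(k,l\ge0).
\end{equation}
If $s\ge-\frac{m-1}2$, then also $u\in L^2_{loc}([0,T]\times\overline\Omega)$.
\item[(b)] Assume that \eqref{H} fails. If $u$ is a trajectory of growth $h$ such that $u(0)$ and $u(T)$ vanish for large $x$, then $u=0$ in $Q_T$.
\end{itemize}
\end{theorem}

If no growth bound is required, nothing needs to be assumed about the data at the ends of the interval.

\begin{corollary}\label{cor}
Let $\Omega\subset\R$ be an open interval, $s\in\R$ and $u_0,u_T\in H^s_{loc}(\Omega)$. Then $Pu=0$ has a solution $u\in C([0,T];H^s_{loc}(\Omega))$ satisfying \eqref{ends}.
\end{corollary}

The last result answers Problem $\mathcal B$. In it, functions are real-valued and $uu_x$ means $\frac12(u^2)_x$.

\begin{theorem}\label{main4}
Let $s\in\R$. There is a dense $G_\delta$ set $\mathcal G\subset H^s(0,+\infty)$, containing $\lambda(1+x)^{-1}$ for every $\lambda>0$, with the following property. If $T>0$ and $u\in L^2_{loc}([0,T]\times(0,+\infty))$ solves \eqref{nonlin} in $\mathcal D'(Q_T)$, with $u(T)-u(0)\in H^s(0,+\infty)$, then
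\[
u(T)-u(0)\notin\mathcal G\qquad\text{and}\qquad \int_0^T\!\!\int_1^Ru^2\,dxdt=O(R^{3/2})\quad\text{as }R\to\infty .
\]
In particular, there are arbitrarily small smooth states that no such solution reaches from $0$, and others that no such solution steers to $0$, in any time.
\end{theorem}

\subsection{Final comments and paper's outline}

\begin{remarks}\leavevmode
\begin{itemize}
\item[i.] For $m=5$, Theorem \ref{main3}(a) contains \cite[Theorem 1.3]{CSG}. It adds the optimal growth bound, continuity in $H^s_{loc}$ on all of $[0,T]$, and all real $s$. Real data give real trajectories of \eqref{lin} on taking real parts.
\item[ii.] For \eqref{lin}, growth like $\exp(x^{5/4}(\log x)^\nu)$ suffices if and only if $\nu>\frac14$. No bound $\exp(Cx^{5/4})$ is possible, however large $C$ and $T$ are. For KdV the corresponding statement holds for $\exp(x^{3/2}(\log x)^\nu)$ and $\nu>\frac12$, which locates the transition between the negative and positive theorems of \cite{Rosier}.
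\item[iii.] In \cite[Theorem 1.2]{CSG}, a solution on $(-n,n)$ is approximated on $(-n+1,n-1)$ by a solution on $(-n-1,n+1)$. In Theorem \ref{main2} the interval does not shrink and the approximant is global.
\item[iv.] The key to Theorem \ref{main3}(a) is Proposition \ref{split}: a free solution with arbitrary Sobolev data is the sum of one that is analytic before time $T/2$ and one that is analytic after it. This rests on the one-sided smoothing effect discovered by Kato \cite{Kato}. Each part is then switched off through its Cauchy data at $x=0$. That step is Tychonoff's series, as used in the flatness approach \cite{CS,MRRR}, with a Denjoy--Carleman class adapted to $h$ in place of a Gevrey class.
\item[v.] Part (b) follows the classical quasi-analyticity method for uniqueness classes. We prove it in full because we need it on a half-line without boundary conditions. Complex analysis is used for a related purpose in \cite{DE}. The Carleman weight blows up at $t=0,T$, as in \cite{FI}, and is convex in $x$, as in the uniqueness theory of \cite{Dawson,EKPV}. Theorem \ref{main4} uses the test function method \cite{MP}.
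\item[vi.] We do not claim that \eqref{H} is necessary for every choice of $a$ and $b$. Also, Theorem \ref{main4} does not decide whether compactly supported states can be joined by solutions of \eqref{nonlin}.
\end{itemize}
\end{remarks}

Section \ref{sec2} collects the tools for constant coefficients and proves Theorem \ref{main3}(b). Section \ref{sec3} contains the Carleman estimate and Theorem \ref{main1}, and Section \ref{sec4} proves Theorem \ref{main2}. The remaining control results are proved in Section \ref{sec5}.

\section{Preliminaries}\label{sec2}

We write $\hat g(\xi)=\int e^{-ix\xi}g\,dx$ and $S(t)=e^{it\omega(D)}$, a unitary group on $H^s(\R)$. The space $H^s(I)$ consists of restrictions of elements of $H^s(\R)$, with the quotient norm.

The characteristic lines of $P$ are the lines $t=\mathrm{const}$. Thus Holmgren's theorem \cite[Theorem 8.6.8]{Hormander} gives the following for open intervals $J$ and $\emptyset\ne I'\subset I$: a distribution that solves $Pu=0$ in $J\times I$ and vanishes in $J\times I'$ is zero. In particular, if $0\in I$, a smooth solution is determined by its \emph{Cauchy data} $\partial_x^ju(\cdot,0)$, $0\le j<m$. Indeed, if these vanish, then $\mathbf 1_{\{\pm x>0\}}u$ are also solutions.

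\subsection{Auxiliary lemmas}
In this subsection we assume \eqref{H}. Put $h_1(y)=\frac12h(y/2)$, which also satisfies \eqref{H}, and define
\[
r_n=\inf_{y>0}\Big(h_1(y)+\frac{n+1}y\Big),\qquad n\ge0 .
\]
This sequence is positive and nondecreasing, and
\begin{equation}\label{young}
r_ny\le yh_1(y)+n+1\qquad(y\ge0).
\end{equation}
For $\eta>0$ and a smooth function $g$ on an interval $J$, let
\[
[g]_\eta=\sup_{n\ge0}\,\sup_{t\in J}\,(\eta r_n^m)^{-n}|g^{(n)}(t)| .
\]
The Leibniz rule and the monotonicity of $r_n$ give
\begin{equation}\label{prod}
[fg]_{2\eta}\le[f]_\eta[g]_\eta .
\end{equation}

\begin{lemma}\label{cutoff}
Let $\eta,\delta>0$.
\begin{itemize}
\item[(a)] If $g$ is holomorphic and $|g|\le M$ in the complex $\delta$-neighborhood of $J$, then $[g]_\eta\le CM$, with $C$ independent of $g$.
\item[(b)] There is $\varrho\in C^\infty(\R)$ with $\varrho\ge0$, $\supp\varrho\subset[0,\delta]$, $\int\varrho=1$ and $[\varrho]_\eta<\infty$. The function $\chi(t)=\int_t^\infty\varrho$ also satisfies $[\chi]_\eta<\infty$.
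\end{itemize}
\end{lemma}

\begin{proof}
Let $\ell(r)$ be the length of the interval $\{y>0:h_1(y)<r\}$. If $r_n<r$, there is $y$ with $h_1(y)<r$ and $n+1<ry\le r\ell(r)$. Hence $\#\{n:r_n<r\}\le r\ell(r)$, and by Tonelli's theorem
\[
\sum_{n\ge0}r_n^{-m}=m\int_0^\infty\frac{\#\{n:r_n<r\}}{r^{m+1}}\,dr
\le m\int_0^\infty\frac{\ell(r)}{r^m}\,dr=\frac m{m-1}\int_0^\infty h_1^{1-m}\,dy<\infty .
\]
Since the terms are nonincreasing, $nr_n^{-m}\to0$. Now (a) follows from the Cauchy estimate $|g^{(n)}|\le M(n/\delta)^n$.

For (b) we use \cite[Theorem 1.3.5]{Hormander}: if $d_0\ge d_1\ge\dots>0$ is summable, the infinite convolution $\varrho$ of the functions $d_n^{-1}\mathbf 1_{(0,d_n)}$ is smooth, is supported in $[0,\sum d_n]$, has integral $1$, and satisfies $|\varrho^{(n)}|\le2^n/(d_0\cdots d_n)$. Take $d_n=\min\{d,2/(\eta r_n^m)\}$, with $d>0$ so small that $\sum d_n\le\delta$. Then $d_n=2/(\eta r_n^m)$ for all but finitely many $n$, so
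\[
|\varrho^{(n)}|\le C\prod_{k=1}^n\eta r_k^m\le C(\eta r_n^m)^n .
\]
The bound for $\chi$ follows from $\chi^{(n)}=-\varrho^{(n-1)}$.
\end{proof}

\begin{lemma}\label{lateral}
There is $\eta_0>0$ with the following property. Let $\mathbf g=(g_0,\dots,g_{m-1})$ be smooth on an interval $J$, with $[g_j]_{\eta_0}\le M$. Then $Pv=0$ has a solution $v=\cV\mathbf g\in C^\infty(J\times\R)$ with Cauchy data $\mathbf g$. It depends linearly on $\mathbf g$, vanishes for $t\notin\supp\mathbf g$, and satisfies
\[
|\partial_t^k\partial_x^lv(t,x)|\le C_{k,l}Me^{|x|h(|x|)} .
\]
\end{lemma}

\begin{proof}
For $0\le j<m$, let $G_j(\lambda,z)$ solve the ordinary differential equation $AG_j=\lambda G_j$ in $z$, with $\partial_z^kG_j(\lambda,0)=\delta_{jk}$ for $0\le k<m$. It is entire in $(\lambda,z)$. Write $G_j=\sum_n\lambda^nG_{j,n}(z)$. Then
\[
AG_{j,0}=0,\qquad AG_{j,n+1}=G_{j,n},\qquad G_{j,n}^{(k)}(0)=\delta_{jk}\delta_{n0}\quad(k<m).
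\]
If $r\ge1$ and $|\lambda|\le r^m$, the vector $Z=(r^{-k}\partial_z^kG_j)_{k<m}$ satisfies $|Z(0)|\le1$ and $|Z'|\le C_0r|Z|$, where $C_0$ depends only on $\omega$. So $|G_j|\le e^{C_0r|z|}$, and Cauchy's estimate in $\lambda$ gives $|G_{j,n}(z)|\le r^{-mn}e^{C_0r|z|}$. Choose $r=\max\{1,r_n/C_0\}$. By \eqref{young}, and since $h_1\to\infty$,
\[
|G_{j,n}(z)|\le C\,(eC_0^m)^n\,r_n^{-mn}\,e^{|z|h_1(|z|)} .
\]
Take $\eta_0=(2eC_0^m)^{-1}$. Then the series
\[
v(t,z)=\sum_{n\ge0}\sum_{j<m}G_{j,n}(z)\,g_j^{(n)}(t)
\]
converges locally uniformly on $J\times\CC$, and $|v(t,z)|\le CMe^{|z|h_1(|z|)}$. By holomorphy, the series of $z$-derivatives also converge locally uniformly. The partial sums over $n\le K$ satisfy $\partial_tv_K=Av_{K+1}$. Hence $v$ is smooth and $\partial_t^kv=A^kv$. The assertions on the Cauchy data and the support are read off from the series.

Finally, apply Cauchy's estimates on the disc $|z-x|\le1$. If $|x|\ge1$, then $|z|h_1(|z|)\le2|x|h_1(2|x|)=|x|h(|x|)$ on this disc. If $|x|\le1$, the exponent is bounded.
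\end{proof}

\subsection{Splitting of free solutions}
A solution $S(t)g$ with $g\in H^s(\R)$ need not be smooth at any time, so Lemma \ref{lateral} does not apply to it directly. The next result removes this difficulty.

\begin{proposition}\label{split}
Let $s\in\R$. There are bounded operators $\Pi_\pm$ on $H^s(\R)$, with $\Pi_++\Pi_-=\mathrm{Id}$, such that $(S(t)\Pi_\pm g)(x)$ extends from $\{\pm t>0\}\times\R$ to a holomorphic function on $\{\pm\re t>0\}\times\CC$. On each compact subset, the extension is bounded by $C\|g\|_{H^s}$.
\end{proposition}

\begin{proof}
Take a smooth $\theta_+$ equal to $0$ for $x\le-1$ and to $1$ for $x\ge1$, and let $\theta_-=1-\theta_+$. For signs $\alpha,\beta\in\{\pm1\}$, put
\[
\Pi_{\alpha\beta}g=\mathbf 1_{\{\beta D>0\}}(\theta_\alpha g),\qquad \gamma=\gamma(\alpha,\beta)=-\alpha\beta^{m+1}\sgn c_m .
\]
These four operators are bounded on $H^s(\R)$ and add up to the identity. Let $\Pi_\pm$ be the sum of those with $\gamma=\pm1$. It suffices to extend $S(t)\Pi_{\alpha\beta}g$ to $\{\gamma\re t>0\}\times\CC$ with the stated bound. By density we may assume $g\in C_c^\infty(\R)$.

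Consider the sector
\[
\zeta=\beta re^{-i\alpha\beta\vartheta},\qquad r>0,\quad 0\le\vartheta\le\frac\pi{2m} .
\]
There $\im\zeta=-\alpha r\sin\vartheta$, so $|e^{-ix\zeta}|=e^{-\alpha x|\im\zeta|}$. Since $\alpha x\ge-1$ on $\supp\theta_\alpha$, integration by parts gives
\begin{equation}\label{ft1}
|\widehat{\theta_\alpha g}(\zeta)|\le C_g(1+r)^{-2}e^{|\im\zeta|} .
\end{equation}
For $\vartheta>0$ and an integer $k\ge|s|$, duality gives
\begin{equation}\label{ft2}
|\widehat{\theta_\alpha g}(\zeta)|\le C\|g\|_{H^s}\|\theta_\alpha e^{-ix\zeta}\|_{H^k}
\le C\|g\|_{H^s}(1+r)^k|\im\zeta|^{-1/2}e^{|\im\zeta|} .
\end{equation}
As $\omega$ has real coefficients, there is $c>0$ such that, for large $r$,
\[
\gamma\im\omega(\zeta)\ge|c_m|r^m\sin(m\vartheta)-C\vartheta r^{m-1}\ge c\,\vartheta r^m .
\]
Fix real $x$ and $t$ with $\gamma t>0$. For large $r$, uniformly in $\vartheta$,
\[
|e^{ix\zeta+it\omega(\zeta)}|\,e^{|\im\zeta|}\le\exp\big(\vartheta r(|x|+1)-c|t|\vartheta r^m\big)\le1 .
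\]
By \eqref{ft1} and Cauchy's theorem, we may therefore rotate the half-line $\{\beta\xi>0\}$ to the suitably oriented ray $\Gamma=\{\vartheta=\pi/(2m)\}$:
\[
(S(t)\Pi_{\alpha\beta}g)(x)=\frac1{2\pi}\int_\Gamma e^{ix\zeta+it\omega(\zeta)}\,\widehat{\theta_\alpha g}(\zeta)\,d\zeta .
\]
On $\Gamma$ we have $c_m\zeta^m=i\gamma|c_m|r^m$. By \eqref{ft2}, for complex $t$ and $x$ the integrand is bounded by
\[
C\|g\|_{H^s}\,r^{-1/2}(1+r)^k\exp\big(-|c_m|(\gamma\re t)\,r^m+C|t|(1+r)^{m-1}+(|x|+1)r\big).
\]
This is integrable in $r$, locally uniformly on $\{\gamma\re t>0\}\times\CC$, and the result follows.
\end{proof}

For the Kawahara operator, $\Pi_\pm$ is simply multiplication by $\theta_\mp$.

\subsection{Rigidity \textit{via} the logarithmic integral}
We use the following classical fact \cite[Chapter III]{Koosis}. If $G\not\equiv0$ is bounded and holomorphic in $\{\im\tau<-d\}$ and continuous up to the boundary, then
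\begin{equation}\label{logint}
\int_\R\frac{\log|G(y-id)|}{1+y^2}\,dy>-\infty .
\end{equation}

\begin{proof}[Proof of Theorem \ref{main3}(b)]
Let $u(0)$ and $u(T)$ vanish for $x>x_*$, where $x_*\ge1$. The function $h_2(x)=2h(2x)$ also violates \eqref{H}. Fix $\kappa\in C_c^\infty(0,1)$ and define
\[
W(\tau,x)=\int_0^Te^{-i\tau t}\,\langle u(t),\kappa(\cdot-x_*-x)\rangle\,dt,\qquad \tau\in\CC,\ x\ge0 .
\]
This function is entire in $\tau$ and smooth in $x$. Integration by parts in $t$ leaves no boundary terms, so $\omega(D)W=\tau W$. By \eqref{growth} with $R=x+x_*+1$,
\begin{equation}\label{Wbound}
|\partial_x^jW(\tau,x)|\le C_je^{xh_2(x)}\qquad(\im\tau\le0,\ x\ge0).
\end{equation}
For $\zeta\in\CC$ consider the polynomial $\omega_\zeta(\xi)=(\omega(\xi)-\omega(\zeta))/(\xi-\zeta)$. The function $\omega_\zeta(D)W(\omega(\zeta),\cdot)$ is annihilated by $D-\zeta$. Hence
\begin{equation}\label{defF}
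\omega_\zeta(D)W(\omega(\zeta),x)=e^{i\zeta x}F(\zeta),
\end{equation}
where $F$ is entire.

\medskip
\noindent\textbf{Claim.} $F\equiv0$.
\medskip

Choose $d\ge2$ so that the half-plane $\{\im\tau<1-d\}$ contains no critical value of $\omega$. On it, the roots of $\omega(\zeta)=\tau$ form $m$ holomorphic branches, each $O(|\tau|^{1/m})$. Let $\tau_y=-(\sgn c_m)y-id$. As $y\to+\infty$, the values of these branches at $\tau_y$, multiplied by $(|c_m|/y)^{1/m}$, tend to the $m$ distinct $m$-th roots of $-1$. Let $\zeta(\tau)$ be the branch that corresponds to $e^{-i\pi/m}$. Since $m\ge2$, there are $c,y_0>0$ with
\[
\im\zeta(\tau_y)\le-cy^{1/m}\qquad(y\ge y_0).
\]
Put $G(\tau)=F(\zeta(\tau))/\tau$. By \eqref{Wbound} and \eqref{defF},
\[
|G(\tau)|\le C\exp\big(xh_2(x)+x\im\zeta(\tau)\big)\qquad(\im\tau\le-d,\ x\ge0).
\]
Taking $x=0$ shows that $G$ is bounded. Let $\ell_2(r)\in[0,\infty]$ be the length of $\{x\ge0:2h_2(x)<r\}$. With $r=cy^{1/m}$, we let $x$ increase to $\ell_2(r)$ and obtain
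\[
\log|G(\tau_y)|\le C-\tfrac12r\ell_2(r)\qquad(y\ge y_0).
\]
Now $y^{-2}dy$ is a constant multiple of $r^{-m-1}dr$, and for any $r_*>0$
\[
\int_{r_*}^\infty\frac{\ell_2(r)}{r^m}\,dr=\frac1{m-1}\int_0^\infty\max\{r_*,2h_2(x)\}^{1-m}dx=\infty .
\]
Thus \eqref{logint} fails and $G\equiv0$. Since $\zeta(\tau)$ is not constant, the claim follows.

\medskip
If $\tau$ is not a critical value and $\zeta_1,\dots,\zeta_m$ are the roots of $\omega(\zeta)=\tau$, Lagrange interpolation gives $\sum_k\omega_{\zeta_k}(\xi)/\omega'(\zeta_k)=1$. So \eqref{defF} yields $W(\tau,\cdot)=0$. Hence $W\equiv0$, and as $\kappa$ is arbitrary, $u=0$ for $x>x_*$. By Holmgren's theorem, $u=0$ in $Q_T$.
\end{proof}

\section{Global Carleman estimate}\label{sec3}

We first replace $h$ by a regular minorant.

\begin{lemma}\label{weight}
If \eqref{H} holds, there is a smooth $\mu:(0,+\infty)\to(0,+\infty)$ with
\[
\mu(x)\le\tfrac12h(x/2),\qquad \int_0^\infty\mu^{1-m}dx<\infty,\qquad
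x\mu'\ge\frac\mu{2m-2},\qquad |\mu^{(n)}|\le C_nx^{-n}\mu .
\]
\end{lemma}

\begin{proof}
The function $k(r)=r^{-1/2}(1+r)^{-3/2}$ is integrable on $(0,+\infty)$ and satisfies $-rk'\ge k/2$ and $|k^{(n)}|\le C_nr^{-n}k$. The function
\[
f(x)=K_0\int_0^\infty k(x/y)\,h(y)^{1-m}\,\frac{dy}y
\]
is finite and inherits these three properties. Restricting the integral to $y<x/2$ gives $f(x)\ge K_0h(x/2)^{1-m}\int_2^\infty k(r)r^{-1}dr$. It suffices to take $\mu=f^{-1/(m-1)}$ with $K_0$ large.
\end{proof}

Define
\[
\Phi(x)=\int_0^x\mu(y)\,dy,\qquad \Lambda_j(x)=x^{-1}\mu(x)^{2m-1-2j}\quad(0\le j<m).
\]
Since $\mu^{1-m}$ is decreasing and integrable, $\mu^{m-1}/x\to\infty$. Hence $\mu$, $\Lambda_0$ and $\Lambda_1$ tend to infinity with $x$. By Lemma \ref{weight}, $\Lambda_0$ is increasing and $\mu$ grows at most polynomially. Also, $\Phi$ grows at least linearly.

\begin{proposition}\label{carleman}
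Assume \eqref{H}. There are $x_0\ge1$, $C>0$ and a smooth function $\Theta:(0,T)\to(0,+\infty)$ such that, with $\varphi(t,x)=\Phi(x)-\Theta(t)$,
\begin{equation}\label{carl}
\sum_{j=0}^{m-1}\iint\Lambda_j|\partial_x^jq|^2e^{2\varphi}dxdt\le C\iint|Pq|^2e^{2\varphi}dxdt+C\iint|q|^2dxdt
\end{equation}
for all $q\in C_c^\infty([0,T]\times(x_0,+\infty))$.
\end{proposition}

\begin{proof}
Let $K$ be a constant, to be fixed below, with $K\int_1^\infty\mu^{1-m}>T$. Define $X(t)>1$ and $\Theta$ by
\[
K\int_{X(t)}^\infty\mu^{1-m}dx=t,\qquad \Theta(t)=2\Phi(X(t))+2\Phi(X(T-t)).
\]
Then $X(t)\to\infty$ as $t\to0$ and $X'=-\mu(X)^{m-1}/K$. Consequently
\begin{equation}\label{dTheta}
\frac d{dt}\Phi(X)=-\frac{\mu(X)^m}K,\qquad \frac{d^2}{dt^2}\Phi(X)=\frac{m\,\mu'(X)\mu(X)^{2m-2}}{K^2}.
\end{equation}

\medskip
\noindent\textbf{Step 1.} The conjugated operator.
\medskip

Put $v=e^\varphi q$ and $B=D+i\mu$, so that $B^*=D-i\mu$. Then $e^\varphi Pq=Mv$, where
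\[
M=\partial_t+\Theta'-i\omega(B),\qquad M^*=-\partial_t+\Theta'+i\omega(B^*).
\]
By \eqref{dTheta}, $(1+|\Theta'|+|\Theta''|)e^{-\Theta}\to0$ as $t\to0$ and as $t\to T$. So integration by parts produces no boundary terms, and in $L^2(Q_T)$
\begin{equation}\label{comm}
\|Mv\|^2\ge\|Mv\|^2-\|M^*v\|^2=\big([\omega(B^*),\omega(B)]v,v\big)-2\iint\Theta''|v|^2dxdt .
\end{equation}

\medskip
\noindent\textbf{Step 2.} Estimates for the two terms in \eqref{comm}.

\medskip
\noindent\textbf{Claim 1.} There are $c_1>0$ and $x_0\ge1$, independent of $K$, such that
\[
\big([\omega(B^*),\omega(B)]w,w\big)\ge c_1\sum_{j<m}\int\Lambda_j|D^jw|^2dx,\qquad w\in C_c^\infty(x_0,+\infty).
\]

Let $\cS^k_l$ be the set of symbols $p=\sum_{j\le k}p_j(x)\xi^j$ with $|p_j^{(n)}|\le C_nx^{-l-n}\mu^{k-j}$ for $x\ge1$ and all $n\ge0$. Such a symbol stands for the operator $\sum p_jD^j$. These classes increase with $k$ and decrease with $l$. The composition of operators with symbols $p\in\cS^k_l$ and $\tilde p\in\cS^{k'}_{l'}$ has as its symbol the finite sum
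\[
\sum_{n\ge0}\frac1{n!}\,\partial_\xi^np\;D^n\tilde p,
\]
whose $n$-th term lies in $\cS^{k+k'-n}_{l+l'+n}$. Since $\xi\pm i\mu\in\cS^1_0$, the symbols of $\omega(B)$ and $\omega(B^*)$ equal $p=c_m(\xi+i\mu)^m$ and $\bar p$ modulo $\cS^{m-1}_0$. In the commutator the terms with $n=0$ cancel. Modulo $\cS^{2m-2}_1$, its symbol is therefore
\[
-i(\bar p_\xi p_x-p_\xi\bar p_x)=2m^2c_m^2\,\mu'\,(\xi^2+\mu^2)^{m-1}.
\]
Using the composition formula once more, we get
\[
[\omega(B^*),\omega(B)]=2m^2c_m^2\sum_{j<m}\binom{m-1}jD^j\mu'\mu^{2m-2-2j}D^j+\mathcal R,
\]
where the symbol of $\mathcal R$ is in $\cS^{2m-2}_1$. Since $x\mu'\ge\mu/(2m-2)$, the quadratic form of the sum is at least $2c_1\sum_j\int\Lambda_j|D^jw|^2$ for some $c_1>0$. The order of $\mathcal R$ is at most $2m-2$. We integrate by parts until each factor carries at most $m-1$ derivatives, and find
\[
|(\mathcal Rw,w)|\le C\sum_{j,k<m}\int x^{-1}\mu^{2m-2-j-k}|D^jw||D^kw|\,dx
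\le\frac C{\mu(x_0)}\sum_{j<m}\int\Lambda_j|D^jw|^2dx .
\]
Claim 1 follows for large $x_0$.

\medskip
\noindent\textbf{Claim 2.} If $K$ is large, then $2\Theta''|v|^2\le\frac{c_1}2\Lambda_0|v|^2+C|q|^2$ pointwise.
\medskip

Let $Y(t)=\max\{X(t),X(T-t)\}$. Then $\Theta\ge2\Phi(Y)$, and \eqref{dTheta} gives $\Theta''\le CK^{-2}\Lambda_0(Y)$ with $C$ independent of $K$. Fix $K$ so that $2\Theta''\le\frac{c_1}2\Lambda_0(Y)$. For $x\ge Y(t)$ the claim holds because $\Lambda_0$ is increasing. For $x<Y(t)$ we have $\varphi\le-\Phi(Y)$, so
\[
2\Theta''|v|^2\le\frac{c_1}2\Lambda_0(Y)e^{-2\Phi(Y)}|q|^2\le C|q|^2 .
\]
This proves Claim 2.

\medskip
Inserting both claims in \eqref{comm} gives
\[
\sum_{j<m}\iint\Lambda_j|D^jv|^2dxdt\le C\|Mv\|^2+C\|q\|^2 .
\]
Since $e^\varphi|D^jq|=|B^jv|\le C\sum_{k\le j}\mu^{j-k}|D^kv|$, this implies \eqref{carl}.
\end{proof}

\subsection{Proof of Theorem \ref{main1}}
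Assume \eqref{H}. Translate $q$, $a$ and $b$ to the half-line $(x_1,+\infty)$, where $x_1\ge x_0$ will be chosen. Until it is chosen, constants do not depend on $x_1$.

We have $|Pq|\le|\cL^*q|+C(|q|+|q_x|)$. Since $\Lambda_0,\Lambda_1\to\infty$, for large $x_1$ the last two terms are absorbed by the left side of \eqref{carl}. Using $\Phi,\Theta\ge0$ and the boundedness of $\Theta$ on $[T/3,2T/3]$, we obtain
\begin{equation}\label{mid}
\Lambda_0(x_1)\int_{T/3}^{2T/3}\|q(t)\|_{L^2}^2\,dt\le C\|e^\Phi\cL^*q\|^2+C\sup_t\|q(t)\|_{L^2}^2 .
\end{equation}
Next, $\re(Aq,q)=0$ and $\re((aq)_x,q)=\frac12\int a_x|q|^2dx$. Hence
\[
\Big|\frac d{dt}\|q(t)\|_{L^2}^2\Big|\le C\|q(t)\|_{L^2}^2+\|\cL^*q(t)\|_{L^2}^2 .
\]
Gronwall's lemma in both time directions, followed by \eqref{mid}, gives
\[
\begin{split}
\sup_t\|q(t)\|_{L^2}^2&\le C\int_{T/3}^{2T/3}\|q(t)\|_{L^2}^2\,dt+C\|\cL^*q\|^2\\
&\le C\|e^\Phi\cL^*q\|^2+\frac C{\Lambda_0(x_1)}\sup_t\|q(t)\|_{L^2}^2 .
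\end{split}
\]
Fix $x_1$ so large that the last term is absorbed, and translate back. Since $\Phi(2x)\le2x\mu(2x)\le xh(x)$, we have $\Phi(x+x_1)\le\Phi(2x_1)+xh(x)$ for all $x>0$. This proves \eqref{obs}.

By \eqref{obs}, the map
\[
e^{xh(x)}\cL^*q\longmapsto(q(0),u_0)-(q(T),u_T)
\]
is a well-defined linear form on a subspace of $L^2(Q_T)$, of norm at most $C(\|u_0\|_{L^2}+\|u_T\|_{L^2})$. The Riesz theorem represents it by some $w\in L^2(Q_T)$ with the same bound. Then $u=e^{xh(x)}w$ satisfies
\[
\iint_{Q_T}u\,\overline{\cL^*q}\,dxdt=(u_0,q(0))-(u_T,q(T))
\]
for all $q\in C_c^\infty([0,T]\times(0,+\infty))$. This is the weak formulation of $\cL u=0$ with \eqref{ends}.

The last paragraph used only \eqref{obs}. If $a=b=0$, any solution with $e^{-xh(x)}u\in L^2(Q_T)$ is a trajectory of growth $h$. When \eqref{H} fails, Theorem \ref{main3}(b) rules out such a solution for $u_0=0$ and $0\ne u_T\in C_c^\infty(0,+\infty)$. So both assertions are then false. \qed

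\section{Approximation Theorem}\label{sec4}

The idea is that a local solution, once mollified in time with the kernel of Lemma \ref{cutoff}, extends to the whole plane.

\begin{proof}[Proof of Theorem \ref{main2}]
Assume \eqref{H}. Take $\varrho$ from Lemma \ref{cutoff}(b) with $\eta=\eta_0$ and $\delta<\epsilon/2$. With convolution in $t$, put
\[
u_1=\varrho*u,\qquad u_2=\varrho*u_1 .
\]
As $u$ has compact support in time, its time translates depend continuously on the shift in the norm of $E$. The kernel $\varrho*\varrho$ is a probability density supported in $[0,2\delta]$. Hence $\|u-u_2\|_E<\epsilon$ for small $\delta$.

We have $u_1\in C^\infty(\R;H^s(I))$, where $s=0$ if $E=L^2(\R\times I)$. Also $A^ku_1=\partial_t^ku_1$ for all $k$. Since $A$ is elliptic in $x$, it follows that $u_1\in C^\infty(\R\times I)$. Its Cauchy data $g_j$ belong to $C_c^\infty(\R)$ and are supported in $[t_1,t_2]$. The Cauchy data of $u_2$ are $\varrho*g_j$. They are supported in $[t_1,t_2+\epsilon]$, and
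\[
[\varrho*g_j]_{\eta_0}\le[\varrho]_{\eta_0}\|g_j\|_{L^1}<\infty .
\]
By Lemma \ref{lateral}, $v=\cV(\varrho*\mathbf g)$ satisfies \eqref{global}. By Holmgren's theorem, $v=u_2$ in $\R\times I$.

If \eqref{H} fails and $v$ satisfies \eqref{global}, apply Theorem \ref{main3}(b) on the time interval $[t_1,t_2+\epsilon]$. It gives $v=0$ for $x>0$, and Holmgren's theorem gives $v=0$ everywhere.
\end{proof}

\section{Applications to the control problem}\label{sec5}

\subsection{Proof of Theorem \ref{main3}}
Part (b) was proved in Section \ref{sec2}. The equivalence follows from (a) and (b), because \eqref{bounds} implies \eqref{growth} with $\sigma=\min\{s,0\}$. Here one uses $\int_1^Re^{2xh(x)}dx\le e^{2Rh(R)}/(2h(0))$.

It remains to prove (a). We may assume $\Omega=\R$, since the extension of minimal norm from $H^s(0,+\infty)$ to $H^s(\R)$ is linear and isometric. Put
\[
g=S(T/2)u_0-S(-T/2)u_T,\qquad V_\pm(t)=S(t-T/2)\Pi_\pm g ,
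\]
so that
\begin{equation}\label{sum}
V_+(t)+V_-(t)=S(t)u_0-S(t-T)u_T .
\end{equation}
We switch off $V_-$ before time $T/2$ and $V_+$ after it.

Choose nondegenerate compact intervals $J_-\subset(\epsilon,T/2)$ and $J_+\subset(T/2,T-\epsilon)$. By Proposition \ref{split}, $V_\pm$ is smooth on $J_\pm\times\R$. Its Cauchy data $\mathbf g_\pm$ are holomorphic and bounded by $CN$ in a fixed complex neighborhood of $J_\pm$. By Lemma \ref{cutoff}(a), their components satisfy $[g_{\pm,j}]_{\eta_0/2}\le CN$ on $J_\pm$. Holmgren's theorem shows that $V_\pm=\cV\mathbf g_\pm$ on $J_\pm\times\R$.

By Lemma \ref{cutoff}(b) there are smooth functions $\chi_\pm$ that decrease from $1$ to $0$, with $\chi_\pm'$ supported in the interior of $J_\pm$ and $[\chi_\pm]_{\eta_0/2}<\infty$. In view of \eqref{prod}, Lemma \ref{lateral} applies to $\chi_\pm\mathbf g_\pm$. On $J_\pm\times\R$ define
\[
Z_\pm=\cV(\chi_\pm\mathbf g_\pm)-\chi_\pm\cV\mathbf g_\pm .
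\]
Near each endpoint of $J_\pm$ the function $\chi_\pm$ is constant, so $Z_\pm$ vanishes there. Its extension by zero is smooth on $\R^2$, and Lemma \ref{lateral} gives
\[
|\partial_t^k\partial_x^lZ_\pm|\le C_{k,l}Ne^{|x|h(|x|)} .
\]
The function $\chi_\pm V_\pm+Z_\pm$ equals $V_\pm$ before $\supp\chi_\pm'$, equals $\cV(\chi_\pm\mathbf g_\pm)$ in the interior of $J_\pm$, and vanishes after $\supp\chi_\pm'$. These three open sets cover the time axis, so this function is annihilated by $P$. Therefore
\[
u^\flat=S(t-T)u_T+\chi_+V_++\chi_-V_-,\qquad u^\sharp=Z_++Z_-
\]
satisfy \eqref{bounds}, and $u=u^\flat+u^\sharp$ solves $Pu=0$. By \eqref{sum},
\begin{equation}\label{free}
u(t)=S(t)u_0\quad(t\le\epsilon),\qquad u(t)=S(t-T)u_T\quad(t\ge T-\epsilon),
\end{equation}
which gives \eqref{ends}. Every step is linear in the data.

The last assertion of (a) follows from local smoothing \cite{KPV}. Suppose $\hat f$ is supported in a half-line on which $|\omega'(\xi)|\ge c(1+|\xi|)^{m-1}$. The substitution $\tau=\omega(\xi)$ and Plancherel's theorem give
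\[
\int_\R|(S(t)f)(x)|^2dt=\frac1{2\pi}\int\frac{|\hat f(\xi)|^2}{|\omega'(\xi)|}\,d\xi\le C\|f\|_{H^{-(m-1)/2}}^2 .
\]
Two such half-lines cover all but a bounded set of frequencies, and that set contributes a bounded function. So for $s\ge-\frac{m-1}2$ each of the three terms of $u^\flat$ is in $L^2_{loc}$. \qed

\subsection{Proof of Corollary \ref{cor}}
We use an exhaustion argument, as in \cite{CSG,Rosier}. Reversing time replaces $\omega$ by $-\omega$, so by linearity we may assume $u_T=0$. Fix any $h$ satisfying \eqref{H}.

Exhaust $\Omega$ by open intervals $I_1\Subset I_2\Subset\cdots$, and take $\kappa_n\in C_c^\infty(\Omega)$ equal to $1$ on $I_n$. Put $f_0=\kappa_1u_0$ and $f_n=(\kappa_{n+1}-\kappa_n)u_0$ for $n\ge1$. Then $f_n\in H^s(\R)$, $u_0=\sum f_n$, and $f_n=0$ on $I_n$ for $n\ge1$. Let $w_n$ be the trajectory from $f_n$ to $0$ on the line constructed above, with $\epsilon=T/4$. By \eqref{free}, it vanishes for $t\ge3T/4$.

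For $n\ge1$, restrict $w_n$ to $I_n$ and extend it by zero in time. The result belongs to $C_b(\R;H^s(I_n))$ and is annihilated by $P$ in $\R\times I_n$. After a translation in $x$, Theorem \ref{main2} gives a smooth global solution $v_n$, supported in $[0,T]\times\R$, with
\[
\sup_{0\le t\le T}\|w_n(t)-v_n(t)\|_{H^s(I_n)}\le2^{-n}.
\]
Hence $u=w_0+\sum_{n\ge1}(w_n-v_n)$ converges in $C([0,T];H^s_{loc}(\Omega))$ and solves $Pu=0$. Since $v_n(0)=v_n(T)=0$, we have $u(0)=u_0$ and $u(T)=0$. \qed

\subsection{Proof of Theorem \ref{main4}}
Take $\kappa=\phi^8$, where $\phi\in C_c^\infty(0,1)$ is nonnegative and $\int\kappa=1$. Then $|\kappa^{(j)}|\le C\kappa^{1/2}$ for $0\le j\le4$. Put $\kappa_y=\kappa(\cdot-y)$ and
\[
\psi_y(x)=\int_0^x(\kappa_1-\kappa_y)\,dx',\qquad y\ge2 .
\]
Thus $\psi_y\in C_c^\infty(1,y+1)$, $0\le\psi_y\le1$, and $\psi_y=1$ on $[2,y]$. Define
\[
\mathcal G=\Big\{f\in H^s(0,+\infty):\ \sup_{y\ge2}\,\langle f,\psi_y\rangle=+\infty\Big\}.
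\]
This is a countable intersection of open sets. It contains $f+\lambda(1+x)^{-1}$ whenever $\lambda>0$ and $f\in H^s$ vanishes for large $x$. Such $f$ are dense and $(1+x)^{-1}\in H^s(0,+\infty)$, so $\mathcal G$ is dense.

Let $u$ be as in the theorem. For $\psi\in C_c^\infty(0,+\infty)$, the equation shows that $t\mapsto\langle u(t),\psi\rangle$ is absolutely continuous on $[0,T]$, which defines $u(0)$ and $u(T)$, and that
\[
\frac d{dt}\langle u,\psi\rangle=\int\Big(\frac12u^2\psi'+u\,(\psi'+\psi'''-\psi^{(5)})\Big)dx .
\]
Taking $\psi=\psi_y$ gives $\langle u(T)-u(0),\psi_y\rangle=\mathcal F(1)-\mathcal F(y)$, where
\[
\mathcal F(y)=\int_0^T\!\!\int_y^{y+1}\Big(\frac12\kappa_yu^2+(\kappa_y+\kappa_y''-\kappa_y^{(4)})\,u\Big)dxdt .
\]
By Young's inequality, $|(\kappa_y+\kappa_y''-\kappa_y^{(4)})u|\le\frac14\kappa_yu^2+C_1$, with $C_1$ depending only on $\kappa$. Therefore
\begin{equation}\label{flux}
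\langle u(T)-u(0),\psi_y\rangle+\frac14\int_0^T\!\!\int\kappa_yu^2\,dxdt\le\mathcal F(1)+C_1T\qquad(y\ge2).
\end{equation}
The right side is finite and independent of $y$. Hence $u(T)-u(0)\notin\mathcal G$. In particular, $\lambda(1+x)^{-1}$ cannot be reached from $0$, and $-\lambda(1+x)^{-1}$ cannot be steered to $0$.

Finally, $\|\psi_y\|_{H^k(\R)}\le C_ky^{1/2}$ for every $k\ge0$. So \eqref{flux} gives $\int_0^T\!\int\kappa_yu^2\,dxdt\le Cy^{1/2}$. Integrate this over $2<y<R$. Since $\int_2^R\kappa_y(x)\,dy=1$ for $3\le x\le R$, the bound $O(R^{3/2})$ follows. \qed

\end{document}
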